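# Deciding Context-Free Functional Uncertainty

Claude

*Autonomous unpublished manuscript*

**Abstract.** The known satisfiability algorithms for feature descriptions with functional uncertainty need regular path languages. We show that satisfiability remains decidable for context-free path languages. The descriptions may be cyclic, and they may contain shared and concatenated path variables, divergence constraints, and Presburger constraints on the numbers of features in the paths. We require that there are no equality or prefix constraints between paths, and that non-regular restrictions apply to single path variables, at most one to each. One path equality or prefix constraint already makes the problem undecidable. For descriptions in the original syntax of Kaplan and Maxwell, which has no path variables, decidability extends to the multiple context-free languages and fails for the indexed languages.

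## 1 Introduction

The subject of this paper is functional uncertainty, the device by which LFG describes long-distance dependencies [10, 11]. A constraint $xLy$ says that $y$ is reached from $x$ along some string of features in the language $L$. In *This book, Ann thinks Sue has read*, the fronted phrase is the object of a verb that could be embedded at any depth. The clause $s\;\mathit{topic}\;x \land s\;\mathit{comp}^*\mathit{obj}\;x$ covers all depths at once. The definition makes sense for every $L$, but the theory has been developed for regular languages. Larger classes appear when LFG is compared with other formalisms. Joshi and Vijay-Shanker [9] relate uncertainty paths to adjunction in tree adjoining grammars, and the path sets of these grammars are context-free but in general not regular [19]. We ask how far decidability extends.

Kaplan and Maxwell [10] decided satisfiability for regular languages under an acyclicity condition, and Backofen [3] removed that condition. Feature terms with unrestricted negation are undecidable [2]. In [4], Backofen showed that the algorithms of [10] and [3] are two controls on one set of rules.

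This common rule set shows why regularity appears to be essential. First, the rules split a language $L$ into pairs $(P,S)$ with $PS\subseteq L$ that cover all factorizations of its words. Finitely many pairs suffice only if $L$ is regular. Second, the rules guess whether two paths leaving the same node are equal, diverge, or stand in the prefix relation. For $xLy\land xL'z$, the first guess is consistent iff $L\cap L'\ne\emptyset$, which is undecidable for context-free languages.

In this paper, we show that the disjunction of all these cases can be decided although the individual cases cannot. There are three results.

- Satisfiability is decidable for context-free path languages (Theorem 1). This holds for the extended syntax of [3, 4] without prefix and path equality constraints, provided that non-regular restrictions apply to single path variables, at most one to each. Cycles, shared path variables, concatenation and divergence are unrestricted, and counting constraints may be added.
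- In the Kaplan/Maxwell syntax, satisfiability is decidable for every class of languages that is effectively semilinear and effectively closed under rational transductions (Theorem 2). This covers the tree adjoining and the multiple context-free languages.
- The first result fails with one prefix or path equality constraint, and the second fails for indexed languages (Theorem 3).

We know of no earlier decidability result for functional uncertainty with non-regular path languages.

The proof of the first result uses no rewrite rules. We consider a solution with as many nodes as possible for its path lengths. If a path in it is too complicated, we rebuild part of its derivation so that it leaves the feature graph and comes back through new nodes. This would give a larger solution. Hence all paths consist of boundedly many simple pieces, and such solutions can be described in arithmetic with addition and divisibility.

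The closest recent work is on string constraints. Chen et al. [7] decide disequalities and negated prefix constraints together with regular and length constraints, by locating a bounded number of mismatches in a Parikh image. Havlena et al. [8] use non-commuting loops of a finite automaton to produce mismatches. Parikh images and non-commuting loops are used below as well, as are graph folding [18] and Ogden's marking argument [14]. The additional difficulty here comes from cycles, through which a path may be compared with itself and with other paths at an unbounded number of offsets.

Section 2 fixes the syntax and lists the results we use. Section 3 translates clauses into problems about graphs and introduces maximal solutions. Sections 4 and 5 prove a normal form for these solutions. Section 6 gives the decision procedure, and Section 7 treats other classes of path languages.

## 2 Preliminaries

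We use *sorts* $A,B,\dots$, *first-order variables* $x,y,\dots$, *path variables* $\mu,\nu,\dots$, and a finite set $F$ of *features*, which is part of the input. A *path* is a word over $F$. We write $u\prec v$ if $u$ is a proper prefix of $v$. Two paths *diverge*, written $u\amalg v$, if they have different letters at some position that exists in both. The *Parikh vector* $\psi(w)\in\mathbb N^F$ counts the occurrences of each feature in $w$.

A *path term* $p,q,\dots$ is a concatenation of features and path variables. The constraints are the following.

| Constraint | Name | Constraint | Name |
|---|---|---|---|
| $Ax$ | sort restriction | $p\in L$ | path restriction |
| $x\doteq y$ | agreement | $p\amalg q$ | divergence |
| $x\ne y$ | disagreement | $p\prec q$ | prefix |
| $x[p]y$ | subterm agreement | $p\doteq q$ | path equality |

In addition, a *counting constraint* is a Presburger formula whose free variables are components of the vectors $\psi(\mu)$. Apart from disagreement and counting, this is the syntax of [4]. A *clause* is a finite conjunction of constraints.

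An interpretation maps features to partial functions on a set, and sorts to pairwise disjoint subsets. The constraint $x[p]y$ holds if applying the features in the value of $p$, from left to right, leads from $x$ to $y$. The other constraints have their evident meaning. Path variables range over $F^*$. The convention of [4] is obtained by adding the regular restrictions $\mu\in F^+$.

We use the following known results.

- Context-free languages are effectively closed under rational transductions. Their Parikh images are effectively semilinear [15], and hence definable in Presburger arithmetic. Every Presburger formula is effectively equivalent to an existential one.
- The existential theory of $(\mathbb N;0,1,+,\le,\mid)$, where $\mid$ is divisibility, is decidable (Bel'tyukov [6], Lipshitz [12]).
- A word commutes with a non-empty word $u$ iff it is a power of the primitive root of $u$.
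- Ramsey's theorem for pairs: given $m$ and a number of colours, one can compute $m'$ such that every colouring of the pairs from an $m'$-element set is constant on the pairs from some $m$-element subset.

## 3 Context-Free Clauses, Graph Problems, and Maximal Solutions

We first define the input of the algorithm. A clause is called *context-free* iff

- **Cf1.** it contains no prefix constraint and no path equality,
- **Cf2.** each path restriction has the form $p\in R$ with $R$ given by a finite automaton, or the form $\mu\in L$ with $L$ given by a context-free grammar, and
- **Cf3.** no path variable has two restrictions of the second form.

An *uncertainty clause* is a conjunction of constraints $Ax$, $x\doteq y$, $x\neq y$ and $xLy$. Here $xLy$ abbreviates $x[\mu]y\land\mu\in L$ with a variable $\mu$ that occurs nowhere else. This is the Kaplan/Maxwell syntax, with disagreement added. An uncertainty clause with context-free languages is a context-free clause.

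By a *graph* we mean a finite directed graph whose edges are labelled by features, such that no node has two outgoing edges with the same label. If there is a walk with label $w$ from the node $g$, we say that $w$ *can be read* from $g$, and we write $g\cdot w$ for the last node of the walk.

A *graph problem* consists of a finite set $V$ of *names*, context-free languages $L_1,\dots,L_n$, a Presburger formula $\theta$, and $k\ge1$ *arcs* $(x,i,y)\in V\times\{1,\dots,n\}\times V$. Every name must be an endpoint of an arc. A *solution* $(w_1,\dots,w_n,G)$ satisfies

- **So1.** $w_i\in L_i$ for all $i$, and $\theta$ holds of $\psi(w_1),\dots,\psi(w_n)$,
- **So2.** $G$ is a graph that has the names among its nodes, as distinct nodes, and
- **So3.** $x\cdot w_i=y$ for every arc $(x,i,y)$.

The walk in So3 is the *walk of the arc*.

**Lemma 1.** *From a context-free clause one can compute finitely many graph problems such that the clause is satisfiable iff one of them has a solution.*

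*Proof.* Replace each divergence constraint $p\amalg q$ by
$$x[p]y\land x[q]z\land y\ne z\land\bigwedge_{f\in F}\bigl(y[f]y\land z[f]z\bigr)$$
with new variables $x,y,z$. If the two paths do not diverge, then the loops force $y=z$. If they diverge, then the tree formed by the two paths, with loops at its two leaves, is a model of the new constraints. It can be added disjointly to a model of the rest.

For a regular restriction $p\in R$, take a complete deterministic automaton for $R$. Introduce a new variable for each state, require these variables to be pairwise different, and describe the transitions by subterm agreements. Replace $p\in R$ by $x[p]y$, where $x$ stands for the initial state and $y$ for a guessed final state.

Next, split concatenations in subterm agreements by means of new first-order variables. Replace each feature $f$ in a subterm agreement by a new path variable restricted to $\{f\}$. Give every unrestricted path variable the language $F^*$. If there is no subterm agreement, add one with new variables.

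Finally, guess which first-order variables have the same value. Keep the guesses that respect the agreements and disagreements and do not put two sorts on one value. The names are the classes of variables that occur in subterm agreements, the arcs are these agreements, and $\theta$ is the conjunction of the counting constraints. A model gives a solution by restriction to the walks of the arcs. A solution gives a model by adding the remaining classes as isolated nodes and assigning the sorts. ∎

Fix a graph problem. A solution is *trim* if every node and every edge lies on the walk of an arc. It is *maximal* if it is trim and no trim solution with the same vectors $\psi(w_1),\dots,\psi(w_n)$ has more nodes. These vectors bound the number of nodes of a trim solution. Hence every solvable graph problem has a maximal solution.

Given a solution and a set of arcs, we build the *free graph* of these arcs. Start with $V$. For each chosen arc $(x,i,y)$ with $w_i\neq\epsilon$, add a new chain of edges from $x$ to $y$ with label $w_i$. Then *fold* as long as possible: identify two edges with the same source and label, and identify their targets.

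In a free graph or in the graph of a trim solution, a *junction* is a name or a node with at least two incoming or at least two outgoing edges. Every other node has exactly one incoming and one outgoing edge. A *segment* is a non-empty walk from a junction to a junction with no junction in between. Since every edge lies on a walk between names, every edge lies on exactly one segment.

**Lemma 2.** *Let $(w_1,\dots,w_n,G)$ be a solution. The free graph of any set of arcs has a label-preserving map to $G$ that fixes the names. It has at most $4k$ junctions and at most $3k$ segments. If the solution is maximal, then $G$ is isomorphic to the free graph of all arcs.*

*Proof.* Before folding, the map sends each chain to the walk of its arc. It survives every fold because $G$ is deterministic. In particular, no two names are identified.

Let $e$ be the number of edges and $m$ the number of nodes that are not names. Initially $e-m\le k$. A fold lowers $e$ by one and $m$ by at most one, so the inequality persists. Each of the $m$ nodes has an incoming and an outgoing edge. Hence at most $k$ of them have several outgoing edges, and at most $k$ have several incoming edges. With $|V|\le2k$, this gives at most $4k$ junctions. Segments correspond to edges that leave junctions, and there are at most $e-(m-2k)\le3k$ of these.

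The free graph of all arcs forms a trim solution with the same words. If $G$ is trim, the map is onto. If the solution is maximal, the map is therefore bijective on nodes, and by determinism also on edges. ∎

For a node $g$ of a maximal solution, let $d(g)$ be the number of edges from $g$ forward to the next junction, with $d(g)=0$ for junctions. Call $g$ *$s$-near* if $d(g)\le s$. The number of $s$-near nodes is at most
$$h(s)=4k+3ks.$$
For $s\ge1$, a walk is called *$s$-tame* iff

- **Ta1.** all its nodes are $s$-near, or
- **Ta2.** none of its nodes is a junction, or
- **Ta3.** its label is a prefix of $\pi^\omega=\pi\pi\cdots$ for some word $\pi$ with $1\le|\pi|\le s$.

Walks of length at most one are $s$-tame, and so are subwalks of $s$-tame walks. An $s$-tame walk is $t$-tame for all $t\ge s$. Our aim is to cut the walks of a maximal solution into a bounded number of tame pieces.

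## 4 Ladders

Throughout this section we fix a maximal solution, and we take the grammars in Chomsky normal form. "Computable" means computable from the graph problem and the stated parameters, independently of the solution.

A *loop* at a nonterminal $X$ is a pair of paths $(u,v)$ with $X\Rightarrow^*uXv$. We call $u$ its *left word*, $v$ its *right word*, and $|uv|$ its *size*. The loops at $X$ form a monoid under
$$(u,v)(u',v')=(uu',\,v'v).$$
A *ladder* of height $M$ in $w_i$ is a factorization
$$w_i=z_0\,u_1\cdots u_M\,z_1\,v_M\cdots v_1\,z_2$$
together with a nonterminal $X$ of the grammar for $L_i$, such that the start symbol derives $z_0Xz_2$, $X$ derives $z_1$, and each *rung* $\rho_j=(u_j,v_j)$ is a loop at $X$.

Each arc with index $i$ has two *tracks*. Its left track is the part of its walk that reads $u_1\cdots u_M$. Its right track is the part that reads $v_M\cdots v_1$. There are thus at most $2k$ tracks, and each consists of $M$ *sections*, one for each rung. A track is *$N$-wild* if none of its sections is $N$-tame.

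A ladder is *coarsened* by choosing indices $0\le j_0<\dots<j_m\le M$ and taking the products $\rho_{j_{t-1}+1}\cdots\rho_{j_t}$ as new rungs. The unused rungs are absorbed into $z_0,z_1,z_2$. A wild track stays wild under coarsening.

**Lemma 3.** *For each $M$ one can compute $K$ such that the following holds for all $N\geq1$. If the walk of some arc is not a concatenation of at most $K$ walks that are $N$-tame, then there is a ladder of height $M$ with an $N$-wild track.*

*Proof.* Let $m$ bound the number of nonterminals in each grammar. Put $t=2m(2M+1)$ and $K=2^{t+1}+1$.

From the walk, repeatedly cut off the shortest initial part that is not $N$-tame. Each such part is a tame walk followed by one edge, and the final rest is tame. By the hypothesis, at least $2^t$ parts are cut off. Mark the last letter of each.

In a derivation tree of the word, descend from the root, always moving to a child with the larger number of marked leaves. This number at most halves in each step, and it drops only if the other child also has a marked leaf. So the descent passes at least $t$ nodes whose other child has a marked leaf. At least $2M+1$ of them carry the same nonterminal and have that child on the same side.

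The first, third, …, $(2M+1)$-th of these nodes delimit $M$ rungs. On the chosen side, each rung contains two marked letters, and hence a whole part that is not tame. ∎

For $s<t$, a ladder is called *$(s,t)$-uniform* iff

- **Un1.** no segment has its length in the interval $(s,t]$,
- **Un2.** the first node $g$ of every section satisfies $d(g)\notin(s,t]$,
- **Un3.** every track is either *near*, meaning that all its nodes are $s$-near, or *far*, meaning that each of its sections has a node that is not $s$-near,
- **Un4.** every section of a near track is a closed walk, and
- **Un5.** if a track contains a junction, then each of its sections contains a junction and completely traverses every segment that the track completely traverses.

Uniformity is preserved by coarsening.

**Lemma 4.** *Let $1=s_0<s_1<\dots<s_{5k+1}$ and $M\ge2$. One can compute $M'$ such that every ladder of height $M'$ has a coarsening of height $M$ that is $(s_j,s_{j+1})$-uniform for some $j\le5k$.*

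*Proof.* Put $\bar s=s_{5k+1}$. A pair $0\le a<b\le M'$ determines a part of every track, namely the part that belongs to $\rho_{a+1}\cdots\rho_b$. Colour the pair by the following data for each of these parts:

- the largest value of $d$ on it, capped at $\bar s+1$;
- its first and its last node, each replaced by a dummy symbol if it is not $\bar s$-near;
- whether it contains a junction;
- the set of segments that it completely traverses.

By Lemma 2, the number of colours is bounded in terms of $k$ and $\bar s$. For a computable $M'$, Ramsey's theorem gives a coarsening of height $M$ in which every section has the same data as its whole track.

Consider the lengths of the segments, and the value of $d$ at the first node of each track. These are at most $5k$ numbers, so one of the $5k+1$ intervals $(s_j,s_{j+1}]$ contains none of them. This gives Un1. It also gives Un2, because the sections of a track either all start at the same node or all start at nodes with $d>\bar s$. Conditions Un3 and Un5 follow directly from the equality of the data. The sections of a near track all have the same first node and the same last node. As $M\ge2$, these two nodes coincide, which is Un4. ∎

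## 5 Generating larger solutions

We now show that a tall uniform ladder with a wild track contradicts maximality. The idea is to replace its rungs so that the wild track leaves the graph early and continues through new nodes. The same replacement changes all other tracks, on both sides. We must therefore ensure that each of them still arrives at its old destination, and that the new nodes cause no identifications.

**Lemma 5 (Exchange).** *There is a computable function $\tau$ with $\tau(s)>s$ such that, for every $s\geq 1$, no maximal solution has an $(s,\tau(s))$-uniform ladder of height at least $\tau(s)$ with a $\tau(s)$-wild track.*

*Proof.* Suppose that we are given such a ladder in $w_i$, with nonterminal $X$. The requirements on $\tau(s)$ are stated in Step 1. Let $G$ be the graph of the solution, and let $H$ be the subgraph induced by the $s$-near nodes.

**Step 1: A supply of short loops.** Let $\mathcal L$ be the set of loops $(u,v)$ at $X$ such that $u$ labels a closed walk in $H$ at the first node of every near left track, and $v$ labels a closed walk in $H$ at the first node of every near right track. This set is closed under products, and by Un4 it contains the rungs. It does not change when the ladder is coarsened.

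The language $\{u\#v\mid(u,v)\in\mathcal L\}$ is context-free. Put $\psi(u,v)=(\psi(u),\psi(v))$. By Parikh's theorem, $\psi(\mathcal L)$ is a finite union of linear sets $\mathbf b+\mathbb NP$, where $P$ is a finite set of non-zero vectors. With each pair $(\mathbf b,P)$ we also list all pairs $(\mathbf b,P')$ with $P'\subseteq P$. Then every loop $\lambda\in\mathcal L$ has a listed pair with
$$\psi(\lambda)=\mathbf b+\sum_{\mathbf p\in P}n_{\mathbf p}\,\mathbf p,\qquad\text{all }n_{\mathbf p}\ge1.\tag{1}$$
The *family* of a listed pair is $\{\lambda\in\mathcal L\mid\psi(\lambda)\in\mathbf b+\mathbb NP\}$. Every vector in $\mathbf b+\mathbb NP$ is the Parikh vector of a member of the family.

Since $H$ has at most $h(s)$ nodes, only finitely many sets $\mathcal L$ can arise for a given $s$. We can enumerate grammars for them and fix a list of pairs for each. By Parikh's theorem, it is decidable whether a family has a member whose left (or right) word lies in a given regular language. If it has one, a smallest one can be found by search. We can therefore compute a number $\beta(s,r)\geq1$ that bounds the size of such a smallest member, for all these families, both sides, and all deterministic automata with at most $r$ states.

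The *profile* of a word $u$ consists of

- the set of nodes from which $u$ can be read inside $H$, and
- the set of pairs of nodes that some prefix of $u$ leads, inside $H$, to a common node.

The words with a given profile are accepted by a deterministic automaton with $r_s=(h(s)+1)^{h(s)}2^{h(s)^2}$ states. It stores a partial map on the nodes of $H$ and a set of pairs. Put
$$c=\max\{\beta(s,r_s),\ \beta(s,2),\ \beta(s,\beta(s,2)+1)\},\qquad \ell=10k^2c,\qquad M=2k\ell+h(s)+1.$$

Colour each product of consecutive rungs by a listed pair for which it satisfies (1). Choose $\tau(s)>\max(s,\ell)$ so large that Ramsey's theorem yields a coarsening with $M+2$ rungs of one colour $(\mathbf b,P)$. This choice is computable from $s$.

We pass to this coarsening, call its rungs $\rho_0,\dots,\rho_{M+1}$, and let $\mathcal F$ be the family of $(\mathbf b,P)$. The rungs $\rho_0$ and $\rho_{M+1}$ will not be changed. The part of a track that belongs to $\rho_1\cdots\rho_M$ is its *inner track*.

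Choose $E,E'\in\mathcal F$ of size at most $c$ such that the left word of $E$ has the profile of $u_1$, and the right word of $E'$ has the profile of $v_M$.

Call a side (left or right) *rigid* if the words on that side of all members of $\mathcal F$ are powers of one non-empty word of length at most $c$. Otherwise call it *flexible*. On a flexible side, some $\lambda\in\mathcal F$ of size at most $\beta(s,2)$ has a non-empty word. Let $\pi$ be the primitive root of this word. Some $\kappa\in\mathcal F$ has its word outside $\pi^*$. The complement of $\pi^*$ is accepted with $|\pi|+1$ states, so we can take $\kappa$ of size at most $c$. On this side, the products $\lambda\kappa$ and $\kappa\lambda$ have different words of equal length. We call these products the two *switches* of the side.

An inner track is *escaping* if it belongs to a far track on a flexible side. The sections of the wild track violate Ta1, Ta2 and Ta3 for $\tau(s)>\max(s,c)$. Hence its inner track is escaping, contains a junction, and has length at least $M$.

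**Step 2: Leaving the graph.** We build two loops $\Lambda$ and $\Lambda'$, starting with $\Lambda=E$ and $\Lambda'=E'$. To *append* a left switch is to multiply $\Lambda$ by it on the right. To append a right switch is to multiply $\Lambda'$ by it on the left. Let $\alpha$ be the current left word of $\Lambda$, and $\alpha'$ the current right word of $\Lambda'$. Appending a switch extends $\alpha$ or $\alpha'$ at its end. We shall append at most $2k^2$ switches on each side. So $\Lambda$ and $\Lambda'$ together use at most $2+8k^2\le10k^2$ members of $\mathcal F$, each of size at most $c$, and $|\alpha|,|\alpha'|\le\ell$ throughout.

We need the following observation.

> (∗) Consider a walk in $G$ of length at most $\ell$ that starts at the first node of an inner track. Once it has visited a node outside $H$, it visits no further junction.

Indeed, let $g$ be its first node outside $H$. If the walk starts at $g$, then $d(g)>\tau(s)$ by Un2. Otherwise the preceding node is $s$-near while $g$ is not, so the preceding node is a junction. Then $g$ is the second node of a segment of length $d(g)+1>s$, and Un1 gives $d(g)\ge\tau(s)$. In both cases $d(g)>\ell$.

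Let $g$ be the first node of an escaping left inner track. The track is far, so $u_1$ cannot be read from $g$ inside $H$. By the equality of profiles, neither can the left word of $E$. If $\alpha$ can be read from $g$ in $G$, the corresponding walk has therefore visited a node outside $H$. It cannot be continued by both switches, since the node at which their words first differ would be a junction, contrary to (∗). So we can append a switch after which $\alpha$ cannot be read from $g$.

Do this for every escaping left inner track, and symmetrically on the right. This takes at most $k$ switches on each side.

The *exit time* of an escaping inner track is the length of the longest prefix of $\alpha$ (or $\alpha'$) that can be read from its first node. The node reached is its *exit node*. The unread part of $\alpha$ (or $\alpha'$) is its *remainder*, which is non-empty. Further switches lengthen the remainders, but they change neither exit times nor exit nodes.

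**Step 3: Making the remainders diverge.** Take two escaping inner tracks that differ in their side or in their exit time. Let their remainders be $r$ and $r'$. We number the positions of a word from $0$.

Suppose that they are on the same side, say with $|r'|<|r|$. Let $z$ be the longest common prefix of the two switch words on this side. The word $rz$ has a letter at position $|r'z|$. The two switches extend $r'$ to words with different letters at that position. Append a switch for which this letter differs from the one in $rz$.

Suppose that they are on different sides. Let $z$ and $z'$ be the longest common prefixes of the switch words on the respective sides, say with $|rz|\le|r'z'|$. Append either switch on the side of $r'$. The extended $r'$ has a letter at position $|rz|$. On the side of $r$, append a switch that puts a different letter there.

In both cases the two remainders now diverge, and they continue to do so when extended. There are at most $k(2k-1)$ pairs to treat. Together with Step 2, this uses at most $2k^2$ switches on each side.

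**Step 4: Restoring the Parikh vector.** By (1),
$$\psi(\rho_1\cdots\rho_M)=M\mathbf b+\sum_{\mathbf p\in P} m_{\mathbf p}\mathbf p\qquad\text{with all }m_{\mathbf p}\ge M.$$
The vectors in $P$ are non-zero, so a member of $\mathcal F$ of size at most $c$ has coefficients at most $c$. Hence
$$\psi(\Lambda)+\psi(\Lambda')=j\mathbf b+\sum_{\mathbf p\in P} n_{\mathbf p}\mathbf p\qquad\text{with }j\le10k^2<M\text{ and all }n_{\mathbf p}\le\ell<M.$$
The difference is a sum of $M-j\geq1$ vectors from $\mathbf b+\mathbb NP$. It is therefore the Parikh vector of a product $D$ of members of $\mathcal F$.

Replace $\rho_1\cdots\rho_M$ by $\Lambda D\Lambda'$. This turns $w_i$ into a word of $L_i$ with the same Parikh vector, so So1 still holds. The new left word begins with $\alpha$, the new right word begins with $\alpha'$, and both have their old lengths.

**Step 5: Repairing the graph.** For So3 it suffices that the new words lead from the first node of every inner track to its old last node.

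For near tracks this holds because $\Lambda D\Lambda'\in\mathcal L$. On a rigid side, the old and the new word are powers of one word and have equal length, so they are equal. This leaves the escaping inner tracks. Call two of them *twins* if they have the same side, exit time and exit node.

*Claim.* Twins have the same old last node. If one of them contains no junction, they are the same walk.

We argue on the left side. If the twins have the same first node, they are the same walk. Otherwise, read $\alpha$ from both first nodes, and let $t$ be the first time at which the two walks are at the same node. Such a time exists and is at most the exit time. The node reached has two different predecessors, so it is a junction. By (∗), both walks stay in $H$ up to time $t$. The left word of $E$ cannot be read inside $H$ from these first nodes, so $t$ is smaller than its length. By the equality of profiles, some prefix of $u_1$ also leads the two first nodes to a common node. The old inner tracks coincide from then on, and the node at which they first meet is a junction on both. This proves the claim.

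For each class of twins, attach a new chain of edges that leads from the exit node to the common old last node. Its label is the new word of that side, without the prefix read before the exit. The first letter of this label does not leave the exit node in $G$.

Chains that start at the same node belong to classes that differ in side or exit time. By Step 3, their labels diverge. We merge their common initial parts. As the labels diverge, this identifies only new nodes, and the result is deterministic. We have obtained a solution. We make it trim by deleting the nodes and edges that lie on no walk of an arc.

**Step 6: Counting nodes.** Consider a class of twins whose inner tracks have length $m$. For $\ell\le j<m$, the node reached after $j$ letters of the new word is a new node. It belongs to no other class, because the remainders diverge within $\alpha$ and $\alpha'$. So the class contributes at least $m-\ell$ new nodes, and all of them lie on walks of arcs.

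An old node can be deleted only if all its old visits were on inner tracks on flexible sides. There are three cases.

- The near tracks contain at most $h(s)$ nodes altogether.
- An escaping inner track that contains a junction loses no node. By Un5, the sections for $\rho_0$ and $\rho_{M+1}$ contain junctions. Every node of the inner track therefore lies on a segment that the whole track completely traverses. By Un5 again, this segment is traversed in the section for $\rho_0$, which is unchanged.
- A class with a member that contains no junction consists of one walk, by the claim. Its first node survives, so it loses at most $m$ nodes.

Thus each of the at most $2k$ classes gains at least $-\ell$ nodes on balance, and the class of the wild track gains at least $M-\ell$. The total gain is at least $M-2k\ell-h(s)=1$. This contradicts maximality. ∎

**Proposition 6 (Normal form).** *From a graph problem one can compute $N$ such that, in every maximal solution, the walk of every arc is a concatenation of at most $N$ walks that are $N$-tame.*

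*Proof.* Put $s_0=1$, $s_{j+1}=\tau(s_j)$ and $\bar s=s_{5k+1}$. Take $M'$ from Lemma 4 for $M=\bar s$. Take $K$ from Lemma 3 for the height $M'$, and put $N=\max(K,\bar s)$.

If the assertion fails, there is a ladder of height $M'$ with an $N$-wild track. It has a coarsening of height $\bar s$ that is $(s_j,\tau(s_j))$-uniform for some $j\le5k$. Since $\tau(s_j)\le\bar s\le N$, this contradicts Lemma 5. ∎

## 6 Deciding satisfiability

One obstacle seems to remain. Two walks that pass through the same long segment must carry the same label there, and equality of factors of context-free words cannot be tested. But a solution need not be trim. We may let all features lead along the interior of a segment, after which only its first letter and its length matter.

**Theorem 1.** *Satisfiability of context-free clauses, that is, of clauses satisfying Cf1–Cf3, is decidable.*

*Proof.* By Lemma 1, it suffices to decide a graph problem. Let $N$ be as in Proposition 6.

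A *skeleton* is a graph with at most $3k$ edges on a node set $J\supseteq V$ of size at most $4k$. Given positive integers $m_e$ for its edges, we *stretch* it by replacing each edge $e$ by a chain of $m_e$ steps. The first step carries the label of $e$. Every later step consists of parallel edges, one for each feature. A node of the stretched graph is a member of $J$ or a pair $(e,d)$ with $0<d<m_e$, which lies $d$ steps before the end of the chain. Tameness is defined as before, with $J$ as the set of junctions.

The junctions and segments of a maximal solution form a skeleton. Stretching it to the lengths of the segments gives a graph that contains the graph of the solution and has the same nodes. Cut each $w_i$ at all positions that Proposition 6 supplies for the arcs with index $i$. We conclude that the problem is solvable iff it has a solution such that

- the graph is a stretched skeleton, and
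- each $w_i$ is a product of $kN$ possibly empty *pieces*, on each of which the walk of every arc with index $i$ is $N$-tame.

We describe such a solution by integer variables and a finite guess. The variables are the $m_e$, the components of the Parikh vectors of the pieces, and one variable $d$ for each node $(e,d)$ that an arc reaches at a boundary between pieces. The guess consists of

- the skeleton;
- for each arc and each boundary, the member of $J$ or the edge $e$ that is reached, in accordance with the endpoints of the arc;
- for each arc and each piece, one of Ta1–Ta3, together with the word $\pi$ in the case Ta3;
- for each $m_e$ and each $d$, its residue modulo $N!$ and its value capped at $N+2$.

The last item and the inequalities $m_e>0$ and $0<d<m_e$ are Presburger conditions. It remains to express that a piece $u$ leads from a node $g$ to a node $g'$ by a walk of the guessed kind.

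*Ta1.* The capped values determine the subgraph of $N$-near nodes. They also determine whether and where $g$ and $g'$ lie in it. So the condition says that $u$ belongs to a known regular language.

*Ta2.* The condition says that $g=(e,d)$ and $g'=(e,d')$ for the same $e$, and that $d=d'+|u|$.

*Ta3.* We impose the regular condition that $u$ is a prefix of $\pi^\omega$. Now read $\pi^\omega$ from $g$. At every visit to $J$, record the node and the time modulo $|\pi|$. The first record is determined by the guess. Each record determines which edge of the skeleton is entered next, or that reading stops. Through the guessed residues, it also determines the next record. The sequence of records is therefore finite or ultimately periodic, and we can compute it from the guess.

The time of each visit is a linear term in the variables. One turn of the period takes time $C$, where $C$ is a non-empty sum of variables $m_e$. A node $(e,d')$ is reached $m_e-d'$ steps after a visit to $J$ at which $e$ is entered. Hence the times at which the walk is at $g'$ form a finite union of sets $\{T\}$ and $\{T+jC\mid j\in\mathbb N\}$, for computable linear terms $T$. The condition $g\cdot u=g'$ is thus a disjunction of formulas
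$$|u|=T\qquad\text{and}\qquad\exists z\,\bigl(|u|=T+z\ \land\ C\mid z\bigr).$$

Each piece now carries regular conditions, and all other conditions refer only to the integer variables. For each $i$, consider the factorizations of words of $L_i$ into $kN$ pieces that meet their regular conditions. If each piece is written in its own copy of $F$, these factorizations form a context-free language, which we can compute. Parikh's theorem gives a Presburger formula for the possible tuples of Parikh vectors of the pieces.

Conjoin these formulas, the formula $\theta$, and the conditions above. The result is effectively equivalent to an existential formula with addition and divisibility. A solution that fits the guess satisfies it. Conversely, a satisfying assignment determines a stretched graph. Any factorizations that meet the regular conditions and have the assigned Parikh vectors then form a solution with this graph.

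There are finitely many guesses, and each formula is decidable by [6, 12]. ∎

Since disagreements are allowed, Theorem 1 also decides whether a context-free clause entails $x\doteq y$.

## 7 Varying the path languages

In an uncertainty clause, each path is used only once. This permits a much simpler exchange, which needs no derivation trees.

**Theorem 2.** *Let $\mathcal C$ be a class of finitely described languages that is effectively closed under rational transductions and has effectively semilinear Parikh images. Then satisfiability is decidable for uncertainty clauses whose languages are regular or in $\mathcal C$.*

The multiple context-free languages satisfy the hypothesis [17], and they include the tree adjoining languages.

*Proof.* Call a language a *chain* if no two of its words diverge. For $Z\in\mathcal C$ and $f\in F$, let $I_f$ be the set of positions at which some word of $Z$ has the letter $f$. By the hypothesis, the sets $I_f$ and the set of lengths of $Z$ are effectively ultimately periodic. The language $Z$ is a chain iff the $I_f$ are pairwise disjoint. In that case it consists of the words that have one of these lengths and have each letter $f$ only at positions in $I_f$. So we can decide whether $Z$ is a chain, and if it is, we can compute a finite automaton for it.

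Let $\phi=xLy\land\phi'$ have $k$ uncertainty constraints, with $L\in\mathcal C$. We compute finitely many clauses in which $xLy$ is replaced by regular constraints, such that $\phi$ is satisfiable iff one of them is. The theorem then follows by induction on the number of languages not given by automata, with Theorem 1 as the base case.

For a graph $H$, nodes $g_0,g_1$ of $H$ and a feature $f$, put
$$Z(H,g_0,g_1,f)=\{z\in fF^*\mid uz\in L\text{ for some }u\text{ with }g_0\cdot u=g_1\text{ in }H\}.$$
This language is effectively in $\mathcal C$. By the tests just described and by search, we can compute $\sigma(s)>s$ with two properties.

**(a)** Every deterministic automaton with at most $h(s)+2$ states that accepts a word of $L$ accepts a word of $L$ of length at most $\sigma(s)$.

**(b)** If $H$ has at most $h(s)$ nodes and $Z(H,g_0,g_1,f)$ is not a chain, then $L$ has words $u_1z_1$ and $u_2z_2$ of length at most $\sigma(s)$ such that $g_0\cdot u_1=g_0\cdot u_2=g_1$ and $z_1,z_2\in fF^*$ diverge.

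Put $s_0=1$, $s_{j+1}=\sigma(s_j)$ and $\bar s=s_{3k+1}$. We take the following clauses.

- **Al1.** $x\{w\}y\land\phi'$, for each $w\in L$ with $|w|\le\bar s$.
- **Al2.** $\phi_H\land x\doteq x_{g_0}\land x_{g_1}Zy\land\phi'$, for each $H$ with at most $h(\bar s)$ nodes and each $Z=Z(H,g_0,g_1,f)$ that is a chain. Here $\phi_H$ has a new variable $x_g$ for each node $g$ of $H$, and a constraint $x_g\{f'\}x_{g'}$ for each edge with label $f'$ from $g$ to $g'$.

Each of these clauses implies $\phi$.

Conversely, take a model of $\phi$ and a witnessing path for every uncertainty constraint. Let $w$ be the path for $xLy$. Use the values of the endpoints of the uncertainty constraints as names, and let $G'$ be the free graph of the constraints other than $xLy$. The proof of Lemma 2 does not depend on the languages. So $G'$ maps to the model and has at most $4k$ junctions and $3k$ segments.

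There are two ways in which a word $w'\in L$ can take the place of $w$. If $x\cdot w'$ and $x\cdot w$ are defined and equal in $G'$, the given model satisfies $x\{w'\}y\land\phi'$. If $w'$ cannot be read from $x$ in $G'$, attach its unread part as a new chain of edges from the node where reading stops to $y$. After adding the values of the remaining variables as isolated nodes, we again have a model of $x\{w'\}y\land\phi'$.

Choose $s=s_j$ with $j\le3k$ such that no segment of $G'$ has its length in $(s,\sigma(s)]$. Let $H$ consist of the junctions and the segments of length at most $s$. It has at most $h(s)$ nodes. Read $w$ from $x$ in $G'$.

Suppose first that $w$ is read completely inside $H$, or that reading stops, for lack of an edge in $G'$, before it has left $H$. The words that end at the same node inside $H$, or respectively stop in this way, are accepted by a deterministic automaton with at most $h(s)+2$ states. By (a), some clause Al1 is satisfiable.

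Otherwise $w=uz$, where $u$ leads inside $H$ to a junction $g_1$, and the first letter $f$ of $z$ enters a segment of length greater than $\sigma(s)$. If $Z(H,x,g_1,f)$ is a chain, then the given model satisfies the corresponding clause Al2, by the map from $G'$. If it is not a chain, take the two words from (b). Both $z_1$ and $z_2$ are shorter than the segment, and one of them is not a prefix of its label. So one of the two words cannot be read from $x$, and again some clause Al1 is satisfiable. ∎

Next, we show where the two theorems stop.

**Theorem 3.** *Satisfiability is undecidable for*

1. *context-free clauses extended by one path equality, by one prefix constraint, or by a second context-free restriction on one path variable;*
2. *uncertainty clauses over a single feature in which two languages are indexed and all others are singletons.*

*Proof.* (1) It is undecidable whether two context-free languages $L,L'$ intersect [5]. Let $f$ be a new feature. Each of the clauses
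$$\mu\in L\land\nu\in L'\land\mu\doteq\nu,\qquad \mu\in Lf\land\nu\in L'ff\land\mu\prec\nu,\qquad\mu\in L\land\mu\in L'$$
is satisfiable iff they do.

(2) For $L,L'\subseteq f^*$, consider
$$xLy\ \land\ xL'y\ \land\ y\{f\}z\ \land\ z\{f\}z\ \land\ Ay\ \land\ Bz.$$
If $f^m$ and $f^n$ with $m<n$ both lead from $x$ to $y$, then $y=y\cdot f^{n-m}=z$, and the sorts clash. A common word of $L$ and $L'$ clearly gives a model. So the clause is satisfiable iff $L\cap L'\neq\emptyset$.

We now use an encoding of polynomials that is familiar from the theory of rational series [16]. For a polynomial $R(n_1,\dots,n_r)$ with natural coefficients, the language $\{f^{R(\mathbf n)}\mid\mathbf n\in\mathbb N^r\}$ is generated by the following indexed grammar [1]. It has a nonterminal $X_m$ for every monomial $m$ that divides a monomial of $R$. It first pushes a bottom marker and an arbitrary string of indices from $\{1,\dots,r\}$. It then produces the nonterminals for the monomials of $R$, with their multiplicities. On popping the index $i$, it rewrites $X_m$ to the nonterminals for the monomials of $m(n_1,\dots,n_i+1,\dots,n_r)$, again with multiplicities. At the bottom marker, $X_1$ produces $f$ and every other $X_m$ produces $\epsilon$. By induction on the stack, $X_m$ derives exactly $f^{m(\mathbf n)}$, where $n_i$ is the number of indices $i$ on the stack.

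By Matiyasevich's theorem [13], it is undecidable whether $P(\mathbf n)=Q(\mathbf n)$ has a solution in natural numbers, for polynomials $P,Q$ with natural coefficients. The polynomial $\langle a,b\rangle=(a+b)^2+a$ is injective on $\mathbb N^2$. Hence the indexed languages
$$\{f^{\langle P(\mathbf n),Q(\mathbf n)\rangle}\mid\mathbf n\in\mathbb N^r\}\qquad\text{and}\qquad\{f^{\langle t,t\rangle}\mid t\in\mathbb N\}$$
intersect iff the equation is solvable. ∎

One might hope to obtain Theorem 1 more cheaply, by replacing each context-free language with better and better regular approximations from above. With shared path variables this fails. Let $F=\{f,g\}$, let $\phi_0$ say that $y$ and $z$ are different and carry loops for both features, and consider
$$x'[f]x'\ \land\ x'[g]x\ \land\ x'[\mu]z\ \land\ x[\mu]y\ \land\ \mu\in L\ \land\ \phi_0.$$
For $\mu=f^mgf^n$, the path $f^n$ must lead from $x$ to $z$, and $f^mgf^n$ must lead from $x$ to $y$. This is possible iff the two paths diverge, that is, iff $n>m$. The clause is therefore unsatisfiable for $L=\{f^ngf^n\mid n\ge0\}$. By the pumping lemma, it is satisfiable for every regular superset of $L$.

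Two questions remain open. We do not know whether Theorem 1, with its shared variables and counting constraints, extends to multiple context-free languages. We also do not know the complexity of the context-free problem. Our bound $N$ comes from iterating $\tau$ a number of times that grows with the clause, and we have made no attempt to keep it small.
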